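# The minimum of the max–min error function for overlapping classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimum of Bagirov's error function for max–min separability when the two sets consist of $N$ independent observations from overlapping classes in $\mathbb R^n$, $n\ge2$. The minimum is given asymptotically by Shannon's distortion–rate function, each group of hyperplanes carrying $(n-1)\log N$ nats of information on the labels. We prove this in the plane for general distributions, and in every dimension for groups of two hyperplanes when the class probabilities depend on one linear form. In every dimension and for general distributions we also find where the error vanishes. The least number of groups in a max–min separation is asymptotic to $HN/((n-1)\log N)$, where $H$ is the conditional entropy of the class given the observation.

*Keywords:* Classification; Max–min separability; Error function; Random point sets; Rate–distortion theory

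## 1. Introduction

Many methods of supervised classification separate two finite sets $A,B\subset\mathbb R^n$ by minimizing an error function over a class of piecewise linear functions. Bennett and Mangasarian [1] used one hyperplane, and Astorino and Gaudioso [2] used a convex polyhedron. Bagirov [3] introduced max–min separability. Here the hyperplanes are divided into $r$ groups, each group defines a polyhedron, and the union of these polyhedra should contain $B$ and avoid $A$.

In the paper [3] it is shown that the error can be made zero for any two disjoint sets. The experiments reported there show that the accuracy improves slowly on datasets whose classes overlap, and the estimation of the required number of hyperplanes is left open. An incremental algorithm was proposed in ref. [4]. Exact problems of this kind are NP-hard [5].

In this article we ask what the minimum of the error function measures. Let $A\cup B$ consist of $N$ independent observations $Z$ with class labels $Y$. We obtain the following answers, with convergence in probability.

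* If $r\sim cN/\log N$, then the minimum of the error function tends to $D((n-1)c)$, where $D$ is the conditional distortion–rate function of $Y$ given $Z$. The least misclassification rate obeys the same law. This holds in the plane for groups of any fixed size at least three. It holds in every dimension for groups of size two if $\Pr(Y=1\mid Z)$ depends on one linear form (Proposition 6). Constant functions are not counted in the size of a group.
* In every dimension $n\ge2$, the least number $r_N$ of groups, of arbitrary sizes, that separate $A$ and $B$ satisfies
$$\frac{r_N\log N}{N}\to\frac{H(Y\mid Z)}{n-1}.$$
The least number of hyperplanes is asymptotic to $2r_N$ for overlapping classes whose probabilities depend on one linear form. In general the factor lies between $2$ and $n+1$, and both bounds are sharp (Propositions 9 and 10).

The closest earlier results known to us are the following. Cover [6] found the capacity of one hyperplane for random labels. Baum [7] used thin slabs to separate sets in general position with $2\lceil|B|/n\rceil$ hyperplanes. Csikós, Kupavskii and Mustafa [8] constructed special sets of order $nl\log l$ points in dimension $n\ge4$ that are shattered by unions of $l$ half-spaces. Our results show that $l$ hyperplanes in a max–min function separate $(1+o(1))\frac{n-1}{2}\,l\log_2l$ random points with fair random labels, and no more. Balko, Scheucher and Valtr [9] proved that convex sets cut out, in expectation, $O(N^n)$ subsets of any fixed size from a uniform sample in a convex body. The same exponent underlies our lower bounds. The idea that slab-shaped classifiers can reach the rate–distortion limit appears in refs. [10,11], where it is derived by the non-rigorous replica method as the dimension tends to infinity.

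Section 2 fixes the notation and collects some tools. Max–min functions with small error are constructed in section 3. The minimum of the error function is determined in section 4, and exact separation is treated in section 5. Section 6 contains concluding remarks.

## 2. Preliminaries

The dimension $n\ge2$ is fixed. Logarithms are natural, $L=\log N$, and $h$ is the binary entropy function. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Constants in $O(\cdot)$ do not depend on $N$, which is assumed large.

### 2.1 Max–min functions and the error function

A max–min function has the form
$$\varphi(z)=\max_{i\in I}\min_{\nu\in J_i}\{\langle x^\nu,z\rangle-y_\nu\},$$
where the *groups* $J_i$ are disjoint. It separates $A$ and $B$ if $\varphi<0$ on $A$ and $\varphi>0$ on $B$. We call the hyperplane $\{x^\nu,y_\nu\}$ *null* if $x^\nu=0$.

**DEFINITION 1** *The function $\varphi$ has type $r\times j$ if it has at most $r$ groups, each containing at most $j$ hyperplanes that are not null.*

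The error function of ref. [3] is
$$f(\varphi)=\frac1{|A|}\sum_{a\in A}\max(0,1+\varphi(a))+\frac1{|B|}\sum_{b\in B}\max(0,1-\varphi(b)).$$
For positive weights $w=(w_0,w_1)$ and a set $U$, put
$$\operatorname{err}_w(U)=w_0|A\cap U|+w_1|B\setminus U|.$$
Let $f(r,j)$ and $\operatorname{err}_w(r,j)$ be the infima of $f(\varphi)$ and $\operatorname{err}_w(\{\varphi>0\})$ over functions of type $r\times j$.

**PROPOSITION 1** *If $w=(2/|A|,2/|B|)$, then $f(r+1,j)\le\operatorname{err}_w(r,j)\le f(r,j)$.*

*Proof* The second inequality follows from $f(\varphi)\ge\frac12\int_{-1}^1\operatorname{err}_w(\{\varphi>t\})\,dt$. For the first, take a function attaining $\operatorname{err}_w(r,j)$. After subtracting a small constant and rescaling, we have $|\varphi|\ge1$ on $A\cup B$, with the same classification. The function $\max(-1,\min(1,\varphi))$ has type $(r+1)\times j$, and its error is $\operatorname{err}_w(r,j)$. ■

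### 2.2 Random datasets

Let $(Z_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(Z,Y)\in\mathbb R^n\times\{0,1\}$, and let
$$A=\{Z_i:Y_i=0\},\qquad B=\{Z_i:Y_i=1\}.$$
We assume that $\pi_s=\Pr(Y=s)>0$ and $\Pr(Z\in dz,\,Y=s)=\rho_s(z)\,dz$, where $\rho_0,\rho_1$ are continuous almost everywhere. With $\rho=\rho_0+\rho_1$, we also assume that
$$E\big(|Z|^\alpha+\rho(Z)^\alpha\big)<\infty\quad\text{for some }\alpha>0.\tag{1}$$
Put $\eta=\rho_1/\rho$ and $H=H(Y\mid Z)=E\,h(\eta(Z))$.

**DEFINITION 2** *Let $1\le k\le n$. The distribution is $k$-index if $\eta(Z)$ is a function of $k$ linear forms of $Z$.*

Every distribution is $n$-index. Labels independent of $Z$, logistic and probit models, and two Gaussian classes with a common covariance matrix are $1$-index. From now on the distribution is $k$-index. After a rotation, $\eta$ depends only on the vector $\bar z$ of the first $k$ coordinates of $z$.

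The conditional distortion–rate function (see [12,13]) is
$$D_w(R)=\inf\{E[w_Y1_{\hat Y\ne Y}]:\ I(Y;\hat Y\mid Z)\le R\},$$
where $\hat Y$ ranges over binary random variables jointly distributed with $(Z,Y)$. It is convex and nonincreasing, hence continuous for $R>0$. It vanishes exactly for $R\ge H$.

A *list of rate $R$* is a nonempty family of at most $e^{RN}$ subsets of the sample that is determined by $\mathbf Z=(Z_1,\dots,Z_N)$ alone. The next statement is the usual converse of source coding [12].

**PROPOSITION 2** *Let $\mathcal L$ be a list of rate $R$.*

(i) *$E\min_{V\in\mathcal L}\operatorname{err}_w(V)\ge ND_w(R)$.*

(ii) *If $\varepsilon\le1/2$ and $R+h(\varepsilon)<H$, then w.h.p. $|V\triangle B|>\varepsilon N$ for all $V\in\mathcal L$.*

*Proof* (i) Let $V$ be a minimizer and $\hat Y_i=1_{Z_i\in V}$. Given $\mathbf Z$, the labels are independent and the law of $Y_i$ depends only on $Z_i$. Therefore
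$$RN\ge I(Y_1,\dots,Y_N;V\mid\mathbf Z)\ge\sum_iI(Y_i;V\mid\mathbf Z)\ge\sum_iI(Y_i;\hat Y_i\mid Z_i).$$
The claim follows from the convexity and monotonicity of $D_w$.

(ii) By the law of large numbers, w.h.p. the observed labels have conditional probability $e^{-(H+o(1))N}$ given $\mathbf Z$. At most $e^{(R+h(\varepsilon))N}$ label vectors lie within distance $\varepsilon N$ of the list. ■

### 2.3 Poisson processes

A dataset is a finite configuration of points $x=(z,s)\in\mathbb R^n\times\{0,1\}$. Integrals over this space include summation over $s$, and $S\subset\mathbb R^n$ is identified with $S\times\{0,1\}$. Let $P_\Lambda$ and $E_\Lambda$ refer to the Poisson process with integrable intensity $\Lambda$.

For bounded $g\ge-1$, the density of $P_{(1+g)\Lambda}$ with respect to $P_\Lambda$ is $\ell_g=e^{-\int g\Lambda}\prod_x(1+g(x))$, and
$$E_\Lambda\ell_g\ell_{g'}=\exp\int gg'\Lambda,\qquad E_\Lambda\ell_g^{1+\gamma}=\exp\int\big[(1+g)^{1+\gamma}-1-(1+\gamma)g\big]\Lambda.\tag{2}$$
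Let $\nabla_xF$ be the change of a functional $F$ when the point $x$ is added. If $\nabla_xF$ is uniformly bounded, then
$$E_{(1+g)\Lambda}F-E_\Lambda F=\int_0^1\!\!\int g(x)\Lambda(x)\,E_{(1+\tau g)\Lambda}\nabla_xF\,dx\,d\tau.\tag{3}$$
These standard formulas follow from the series $E_\Lambda F=e^{-\int\Lambda}\sum_m\frac1{m!}\int F\,\Lambda^{\otimes m}$ (see [14]).

## 3. Construction of max–min functions

We choose random polyhedra first and then generate a dataset that they classify well. This is the method of planting (see, for example, [15]). We insert the polyhedra one at a time and show that each insertion has almost no effect on the expected optimal error. By formula (3), it is enough to show that a random polyhedron *through a prescribed point* cannot be detected in the data. There are about $N^{n-1}$ essentially different slabs of width $1/N$ through a point, and this is the origin of the factor $n-1$.

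The required statement is a variant of the soft covering lemma [16,17]. Put $\psi(u)=u\log u-u+1$.

**PROPOSITION 3** *Fix $\varepsilon,\delta>0$ and let $0\le1+g\le L^4$. Let $S$ be a random set and $S'$ an independent copy of it. Assume that*
$$\int_S\psi(1+g)\Lambda\le(n-1-\varepsilon)L\ \text{ always},\qquad \Pr\Big(\int_{S\cap S'}g^2\Lambda>N^{-\delta}\Big)=O(N^{1-n+\varepsilon/4}).$$
*Then the total variation distance between $P_\Lambda$ and the mixture over $S$ of the laws $P_{(1+g1_S)\Lambda}$ is $O(L^{-3})$.*

*Proof* Put $\gamma=L^{-1/2}$ and $\ell_S=\ell_{g1_S}$. For $0\le u\le L^4$,
$$u^{1+\gamma}-1-(1+\gamma)(u-1)\le\gamma(1+\gamma)L^{4\gamma}\psi(u),$$
because both sides vanish to first order at $u=1$ and their second derivatives satisfy the same inequality. Let $\Theta=N^{n-1-\varepsilon/2}$. Since $(1+\gamma)L^{4\gamma}\to1$, equation (2) gives
$$E_\Lambda[\ell_S1_{\ell_S>\Theta}]\le\Theta^{-\gamma}E_\Lambda\ell_S^{1+\gamma}\le\sigma:=e^{-\varepsilon\sqrt L/3}.$$

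Let $\tilde\ell$ be the average over $S$ of $\ell_S1_{\ell_S\le\Theta}$. Then $E_\Lambda\tilde\ell\ge1-\sigma$. In $E_\Lambda\tilde\ell^2$, an exceptional pair $S,S'$ contributes at most $\Theta$. By (2), any other pair contributes at most $\exp(N^{-\delta})$. Hence $E_\Lambda\tilde\ell^2\le1+O(N^{-\delta}+N^{-\varepsilon/4})$. The $L^1$ distance between the density of the mixture and $1$ is at most
$$\sigma+(E_\Lambda\tilde\ell^2-1+2\sigma)^{1/2}=O(L^{-3}).\qquad■$$

A *prism* is the preimage of an open $k$-simplex under an affine surjection $\mathbb R^n\to\mathbb R^k$. It is an intersection of $k+1$ open half-spaces. A family of prisms is *$c$-admissible* if it has at most $cN/L$ members and no point of the ball $|z|\le N^{2/\alpha}$ lies in more than $L$ of them.

**PROPOSITION 4** *Let $F$ be the minimum of $\operatorname{err}_w(U)$ over the unions $U$ of $c$-admissible families. If $I(Y;\hat Y\mid Z)<(n-1)c$, then*
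$$EF\le N\,E[w_Y1_{\hat Y\ne Y}]+O(N/L^3).$$

*Proof* Note that $0\le\nabla_xF\le\max(w_0,w_1)$.

*Step 1: parameters.* Put $\kappa(z,s)=\Pr(\hat Y=1\mid\bar Z=\bar z,Y=s)$ and $q^*(\bar z)=\Pr(\hat Y=1\mid\bar Z=\bar z)$. Let $\operatorname{kl}$ denote the relative entropy of two Bernoulli laws. Since $Y$ and $Z$ are independent given $\bar Z$,
$$E\operatorname{kl}(\kappa(Z,Y),q^*(\bar Z))=I(Y;\hat Y\mid\bar Z)\le I(Y;\hat Y,Z\mid\bar Z)=I(Y;\hat Y\mid Z).$$
Replacing $q^*$ by $\gamma+(1-2\gamma)q^*$ raises the left side by at most $-\log(1-2\gamma)$. We take $\gamma>0$ small and approximate this function in $L^1$. This gives a continuous $q:\mathbb R^k\to[\gamma,1-\gamma]$ and $\varepsilon\in(0,1/2)$ such that
$$J:=E\operatorname{kl}(\kappa(Z,Y),q(\bar Z))<(n-1-\varepsilon)c.\tag{4}$$
Let $\kappa_N$ be $\kappa$ truncated to $[L^{-3},1-L^{-3}]$, and put
$$\delta=\varepsilon/(24n^2),\qquad\Omega=\{z:|z|\le N^\delta,\ \rho(z)\le N^\delta\}.$$

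Take a $\mathbb Z^k$-periodic triangulation of $\mathbb R^k$, mark one edge of each simplex periodically, and scale by $1/L$. Divide each marked edge into $N^2$ equal segments. Joining these segments to the other $k-1$ vertices divides the simplex into $N^2$ *atoms*. A run of consecutive atoms forms a simplex. We use only the $O((LN^\delta)^n)$ simplices $T$ that meet the ball of radius $2N^\delta$. To each we assign the rate $\lambda_T=-\log(1-q(\text{centroid of }T))$.

Consider the random affine surjection
$$\Gamma(z)=\bar z+N^{-2\delta}Gz+v.$$
Here the $k\times n$ matrix $G$ has independent entries uniform on $[-1,1]$, and $v$ is independent of $G$ and uniform on $[0,1/L]^k$. For $z\in\Omega$ let $p(z)=E\lambda_T/N$, where $T$ is the simplex containing $\Gamma(z)$. Then $Np(z)$ lies between two positive constants and tends to $-\log(1-q(\bar z))$.

For $0\le t\le N$ define the following functions on $\Omega\times\{0,1\}$:
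$$\theta_t=1-(1-p)^{N-t},\quad\beta=\frac{\kappa_N}{\theta_0},\quad\beta'=\frac{1-\kappa_N}{1-\theta_0},\quad m_t=\theta_t\beta+(1-\theta_t)\beta'.$$
The function $\theta_0$ stays away from $0$ and $1$ and tends to $q(\bar z)$. The functions $\beta,\beta',m_t$ lie between $L^{-3}$ and a constant, and
$$m_0=1,\qquad m_N=\beta',\qquad m_{t-1}=p\beta+(1-p)m_t.\tag{5}$$

*Step 2: the random prisms.* We construct sets $S_1,\dots,S_N$, each a prism or empty. Put $U_t=S_1\cup\dots\cup S_t$. Let $W_t=\beta$ on $U_t$ and $W_t=m_t$ off $U_t$, and define the intensity
$$\Lambda_t(z,s)=N\rho_s(z)1_\Omega(z)W_t(z,s).$$
Suppose that $S_1,\dots,S_{t-1}$ have been chosen; we refer to them as the past. Let $\Lambda_t^\circ$ be the value that $\Lambda_t$ takes if $S_t=\emptyset$, and let $g_t=(\beta/m_t-1)1_{\Omega\setminus U_{t-1}}$. By (5),
$$\Lambda_t=(1+g_t1_{S_t})\Lambda_t^\circ,\qquad\Lambda_{t-1}=(1+pg_t)\Lambda_t^\circ.\tag{6}$$
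The *cost* of a set $S$ is $K_t(S)=\int_S\psi(1+g_t)\Lambda_t^\circ$. The integrand is $O(N\rho\log L)$.

Draw a new independent copy of $\Gamma$. The preimage of an atom meets $\Omega$ in volume $O(N^{-2+(n-1)\delta})$, so its cost is at most $1$. Go through the atoms of each $T$ in order and divide them greedily into runs. A run may contain at most $N^{1+2n\delta}$ atoms, and its preimage may have cost at most $(n-1-\varepsilon)L$. The preimages of the interiors of the runs are prisms.

The number of runs that are last in their simplex or have the maximal length is $O((LN^\delta)^nN^{1-2n\delta})=o(N/L)$. Every other run has cost at least $(n-1-\varepsilon)L-1$. In particular there are $o(N)$ prisms in all. We let $S_t$ be each of them with probability $\lambda_T/N$, and we let $S_t=\emptyset$ with the remaining probability. However the runs are formed,
$$\Pr(z\in S_t\mid\text{past})=p(z),\qquad z\in\Omega.\tag{7}$$

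*Step 3: prisms through a point.* Fix $z\in\Omega$. Let $\xi\in\mathbb R^k$ be a unit normal of the hyperplane through $\Gamma(z)$ and the $k-1$ vertices of its simplex that are off the marked edge. This hyperplane meets the marked edge within the run containing $\Gamma(z)$. Therefore $z\in S_t$ implies
$$S_t\subset\{z':|\langle u,z'-z\rangle|\le\omega\},\qquad u=(\xi,0)+N^{-2\delta}G^{\mathsf T}\xi,\quad\omega=N^{-1+2n\delta}.$$
The vector $\xi$ depends only on $\Gamma(z)$ modulo $L^{-1}\mathbb Z^k$, so it is independent of $G$. Given $\xi$, the coordinates of $u$ are independent with densities $O(N^{2\delta})$, and $|u|=1+o(1)$. Conditioning on $z\in S_t$ multiplies the density of $(G,v)$ by a bounded factor.

This has two consequences. First, if $|z-z'|\ge N^{-1/2}$, then
$$\Pr(z'\in S_t\mid\text{past},\,z\in S_t)=O(\omega N^{2\delta+1/2})=O(N^{-1/3}).\tag{8}$$
Second, let $S,S'$ be independent copies of $S_t$ conditioned on the past and on $z\in S_t$, and put $\phi=N^{-1+6n\delta}$. The angle between the lines $\mathbb Ru$ and $\mathbb Ru'$ is less than $\phi$ with probability $O(N^{2n\delta}\phi^{n-1})=O(N^{1-n+\varepsilon/4})$. Otherwise
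$$\operatorname{vol}(S\cap S'\cap\Omega)=O(\omega^2N^{(n-2)\delta}/\phi)=O(N^{-1-(n+2)\delta}).$$
Since $g_t^2\Lambda_t^\circ=O(N^{1+\delta}L^3)$, we obtain
$$\Pr\Big(\int_{S\cap S'}g_t^2\Lambda_t^\circ>N^{-\delta}\Big)=O(N^{1-n+\varepsilon/4}).\tag{9}$$

*Step 4: the nonempty sets $S_t$ form a $c$-admissible family with probability $1-O(N^{-1/4})$.* By (7),
$$\Sigma:=\sum_tE[K_t(S_t)\mid\text{past}]=N\int_\Omega\rho_s(z)\Sigma(z,s),\qquad\Sigma(z,s)=\sum_t1_{z\notin U_{t-1}}\,p\,m_t\psi(\beta/m_t).$$
By (5) and (7), $W_t(z,s)$ is a martingale with $W_0=1$, and $\Pr(z\in U_N)=\theta_0$. Hence
$$\operatorname{kl}(\kappa_N,\theta_0)=E[W_N\log W_N]=\sum_tE\big[W_{t-1}\psi(W_t/W_{t-1})\big]\ge\sum_t\Pr(z\notin U_{t-1})\,p\,m_{t-1}\psi(\beta/m_{t-1}).$$
We have $|m_t-m_{t-1}|=O(1/N)$, and the derivative of $m\psi(\beta/m)$ in $m$ is $O(L^3)$. Thus $E\Sigma(z,s)\le\operatorname{kl}(\kappa_N,\theta_0)+O(L^3/N)$. Bounded convergence gives $E\Sigma\le(J+o(1))N$.

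If $z,z'\in\Omega$ and $|z-z'|\ge N^{-1/2}$, then by (7) and (8) each step misses both points with conditional probability at most $(1-p(z))(1-p(z'))(1+O(N^{-4/3}))$. So the covariance of $1_{z\notin U_t}$ and $1_{z'\notin U_{t'}}$ is at most $O(N^{-1/3})$. The remaining pairs $(z,z')$ have $\rho\otimes\rho$-measure $O(N^{\delta-1})$. The coefficients of the indicators in $\Sigma(z,s)$ are deterministic and nonnegative, and their sum is $O(\log L)$. Consequently $\operatorname{Var}\Sigma=O(N^{7/4})$.

By Step 2,
$$\sum_t\Pr(S_t\ne\emptyset\mid\text{past})\le o(N/L)+\frac{\Sigma}{(n-1-\varepsilon)L-1}.$$
The number of nonempty $S_t$ differs from the left side by a martingale of variance at most $N$. By (4) and Chebyshev's inequality, this number is at most $cN/L$ with probability $1-O(N^{-1/4})$.

Now cover the ball $|z|\le N^{2/\alpha}$ by $N^{O(1)}$ cubes of side $N^{-4}$. Because of the uniform shift $v$, the image of a given cube under $\Gamma$ lies inside one atom with probability $1-O(LN^{-2})$. So $S_t$ meets the cube with conditional probability at most $C/N$, for a constant $C$. The probability that more than $L$ of the sets $S_t$ meet it is at most $C^{\lceil L\rceil}/\lceil L\rceil!$. This is smaller than any power of $1/N$, and a union bound completes the step.

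*Step 5: comparison with the original dataset.* Condition on the past and write $\Lambda=\Lambda_t^\circ$, $g=g_t$. By (3), (6) and (7),
$$E[E_{\Lambda_t}F]-E_{\Lambda_{t-1}}F=\int_0^1\!\!\int (pg\Lambda)(x)\Big\{E\big[E_{(1+\tau g1_{S_t})\Lambda}\nabla_xF\,\big|\,z\in S_t\big]-E_{(1+\tau pg)\Lambda}\nabla_xF\Big\}dx\,d\tau,$$
where $x=(z,s)$. Both terms in braces are within $O(L^{-3})$ of $E_\Lambda\nabla_xF$, uniformly. For the first term this is Proposition 3 applied to $\tau g$. Its hypotheses follow from the bound on the cost, the inequality $\psi(1+\tau g)\le\psi(1+g)$, and (9). For the second term it follows from (2), since $\int p^2g^2\Lambda=O(L^3/N)$. Moreover $\int p|g|\Lambda=O(1)$. Taking expectations and summing over $t$, we get
$$E_{\Lambda_0}F\le E[E_{\Lambda_N}F]+O(N/L^3).$$

If the family is admissible, then $F\le\operatorname{err}_w(U_N)$. In any case $E_{\Lambda_N}F=O(N)$. By Step 4,
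$$E[E_{\Lambda_N}F]\le N\int_\Omega\big[w_0\rho_0(z)\kappa_N(z,0)+w_1\rho_1(z)(1-\kappa_N(z,1))\big]dz+O(N^{3/4}),$$
which is at most $N\,E[w_Y1_{\hat Y\ne Y}]+O(N/L^3)$.

Finally, $\Lambda_0=N\rho_s1_\Omega$. By (1), the Poisson process with this intensity can be coupled with our dataset so that they differ in $O(\sqrt N+N^{1-\alpha\delta})$ points on average. Since $\nabla_xF$ is bounded, the proof is complete. ■

## 4. Minimum of the error function

A hyperplane is determined by $n$ sample points, so direct counting allows a group of size $j$ to carry about $nj\log N$ nats. We show that, up to a small loss, $n$ sample points describe the whole group. The argument is a form of sample compression [18]. For $j=2$ the points are chosen by maximizing a determinant, as for barycentric spanners [19].

**PROPOSITION 5** *Let $j$ be fixed, and let $n=2$ or $j=2$. For all $c,\varepsilon>0$ there is a list of rate $(n-1)c+\varepsilon$ with the following property w.h.p. For every $\varphi$ of type $r\times j$ with $r\le cN/L$, the set of sample points where $\varphi>0$ differs from some member of the list in at most $\varepsilon N$ points.*

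*Proof* Choose $M$ so that, with $Q=(-M,M)^n$ and $\Omega=\{z\in Q:\rho(z)\le M\}$, we have $\Pr(Z\notin\Omega)<\varepsilon/4$. We ignore the sample points outside $\Omega$. Within $Q$, the set $\{\varphi>0\}$ is a union of at most $r$ polyhedra $P$. We may assume that each is an intersection of $j$ open half-spaces whose boundaries meet the closure of $Q$.

Put $b=n+2$. If $n+1$ points lie within $O(N^{-b})$ of a hyperplane, then one of them lies within $O(N^{-b})$ of the affine hull of the others. The probability that this happens for some sample points of $\Omega$ is $O(N^{n+1-b})=o(1)$. Thus we may also ignore the points within $O(N^{-b})$ of the hyperplanes in use, since there are only $O(r)=o(N)$ of them. The remaining sample points are called *retained*.

*Reduction to bounded chords.* We attach to each $P$ a coordinate direction $e$ with two properties. The unit normals $u$ of $P$ satisfy $|\langle u,e\rangle|\ge N^{-b}$. Every line parallel to $e$ that meets $Q$ meets $P$ in a subinterval of a fixed interval $[-M',M']$.

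If $n=2$, we take the second coordinate direction, add the constraints $|z_2|<M$, and rotate each line through an angle $O(N^{-b})$ about a point of the closure of $Q$.

If $n\ge3$ and $j=2$, let $u_1,u_2$ be the inner unit normals. If $|u_1+u_2|\le1/(2\sqrt n)$, then in some coordinate they have opposite signs and absolute values at least $1/(2\sqrt n)$. This coordinate gives $e$. Otherwise the unit vector along $u_1+u_2$ has scalar product at least $1/(4\sqrt n)$ with both normals. Then $P+\mathcal K\subset P$ for one of finitely many fixed open circular cones $\mathcal K$. The union of the polyhedra with the same cone is a Lipschitz epigraph or the whole space. Divide $Q$ into $m^n$ equal cubes. The boundaries of these epigraphs meet $O(m^{n-1})$ cubes. For a large constant $m$, all such polyhedra can therefore be replaced by a union of cubes, w.h.p. at the expense of at most $\varepsilon N/4$ points.

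*Codes.* Discard the polyhedra with fewer than $n$ retained points; this affects $O(r)$ points. For any other $P$ write $z=(\zeta,t)$, where $t$ is the coordinate along $e$. Let $P_\zeta$ be the chord of $P$ over $\zeta$, and let $\Delta(\zeta)$ be its length. Choose retained points $(\zeta_i,t_i)\in P$, $i=1,\dots,n$, called *anchors*, as follows. If $n=2$, they have the least and the greatest $\zeta$. If $n\ge3$, they maximize the absolute value of the determinant of the $n$ vectors $(1,\zeta_i)/\Delta(\zeta_i)$.

Almost surely the $\zeta_i$ are affinely independent. Let $\mu_i(\zeta)$ be the barycentric coordinates with respect to them. Each constraint of $P$ has the form
$$\pm\Big(t-\sum_i\mu_i(\zeta)t_i\Big)<\sum_i\mu_i(\zeta)a_i,\tag{10}$$
where $a_i\in[N^{-b},O(N^b)]$ is the distance along $e$ from the $i$th anchor to the hyperplane.

Fix a small $\tau\le1/(4n)$. The *code* of $P$ consists of $e$, the indices of the anchors, the signs in (10), and the integers $\lfloor\log a_i/\log(1+\tau)\rfloor$ for all constraints. There are at most $N^nL^{O(1)}$ codes. Let $P^-$ and $P^+$ be the intersection and the union of all polyhedra of the form (10) whose data agree with the code.

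Let $(\zeta,t)\in P$ be retained. We claim that changing every $a_i$ by at most $\tau a_i$ moves the ends of $P_\zeta$ by at most $n\tau\Delta(\zeta)$. If $n=2$, then $\mu_i(\zeta)\ge0$. Each right side in (10) then has relative change at most $\tau$, and the claim follows. If $n\ge3$, then $P$ has one upper and one lower constraint, so $a_i\le\Delta(\zeta_i)$. By Cramer's rule and the choice of anchors, $|\mu_i(\zeta)|\Delta(\zeta_i)\le\Delta(\zeta)$. The claim follows again.

Call $\zeta$ *good* if $P^-_\zeta$ is a nonempty subinterval of $[-M',M']$ and $P^+_\zeta$ lies in its concentric dilate by the factor $1+8n\tau$. This notion depends only on the code and the positions of the anchors. By the claim, every retained point of $P$ lies over a good $\zeta$. Delete from $P^\pm$ all points that lie over other values of $\zeta$. We still have $P^-\subset P$, and $P^+$ still contains all retained points of $P$.

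*Counting.* The number of sets of at most $cN/L$ codes is at most
$$\big(N^{n-1}L^{O(1)}\big)^{cN/L}=e^{((n-1)c+o(1))N}.$$
For such a set let $U^\pm=\bigcup P^\pm$. Dilating finitely many intervals about their centres by a common factor greater than one multiplies the length of their union by at most that factor. We apply this on each line parallel to $e$, for each $e$, and obtain $\operatorname{vol}(Q\cap U^+\setminus U^-)=O(\tau)$.

Given the $o(N)$ anchors, the other sample points are independent. The probability that more than $\varepsilon N/4$ of them lie in $\Omega\cap U^+\setminus U^-$ is at most $2^N(C\tau)^{\varepsilon N/4}$, where $C$ does not depend on $\tau$. For small $\tau$, w.h.p. this happens for no set of codes. The required list consists of the traces on the sample of the sets $U^-\cup(\text{a union of cubes})$. ■

We can now prove the first main result.

**PROPOSITION 6** *Let the distribution be $k$-index, let $j\ge k+1$ be fixed, and let $r\log N/N\to c\in(0,\infty)$. If $n=2$ or $j=2$, then in probability*
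$$f(r,j)\to D_{(2/\pi_0,\,2/\pi_1)}\big((n-1)c\big),\qquad\frac{\operatorname{err}_w(r,j)}N\to D_w\big((n-1)c\big)\quad\text{for every }w.$$
*For all other $n$ and $j\ge k+1$, the right sides are asymptotic upper bounds.*

*Proof* Proposition 4 and the continuity of $D_w$ give $\limsup E\operatorname{err}_w(r,j)/N\le D_w((n-1)c)$. If $n=2$ or $j=2$, then Propositions 5 and 2(i) give, for every $\varepsilon>0$,
$$\liminf E\operatorname{err}_w(r,j)/N\ge D_w((n-1)c+\varepsilon)-\varepsilon\max(w_0,w_1).$$
Changing one observation changes $\operatorname{err}_w(r,j)$ by $O(1)$, so its variance is $O(N)$ by the Efron–Stein inequality. This proves the statements on $\operatorname{err}_w$. Those on $f$ follow from Proposition 1, since $|A|/N\to\pi_0$ and $|B|/N\to\pi_1$. ■

*Remark 1* One null hyperplane per group is always enough. Hence in the plane the limit is the same when null hyperplanes are counted, as they are in ref. [3], for every fixed group size $j\ge4$.

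*Remark 2* For the ordinary misclassification rate, $w=(1,1)$, the function $D_w$ has the parametric form
$$R=E\max\{0,h(\eta(Z))-h(t)\},\qquad D=E\min\{\eta(Z),1-\eta(Z),t\},\qquad0\le t\le\tfrac12.$$
It decreases from the Bayes error at $R=0$ to zero at $R=H$. If the labels are fair coin tosses and $(n-1)c\le\log2$, the error function tends to $4t$, where $h(t)=\log2-(n-1)c$. As $c\to0$ this becomes $2$, the value of the null solution computed in ref. [3].

## 5. Exact separation

For exact separation no restriction on the dimension or on the size of the groups is needed, because a convex set that avoids $A$ has small volume. We first discretize such sets. The reduction to boxes is familiar from work on Danzer's problem [20].

**PROPOSITION 7** *Fix a bounded set $Q$ and $\gamma>0$. For small $v$ there are $O(v^{-n}\log^n(1/v))$ pairs of sets $C^-\subset C^+$ with $\operatorname{vol}(C^+\setminus C^-)\le\gamma v$ such that every convex $C\subset Q$ of volume at most $v$ satisfies $C^-\subset C\subset C^+$ for one of them.*

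*Proof* By John's theorem, $C$ lies in a rectangular box with sides $O(1)$ and volume $O(v)$. Enlarging the box, we may assume that its sides $\omega_i=O(1)$ are powers of two whose product has order $v$. There are $O(\log^n(1/v))$ choices of the sides.

The box is an intersection of slabs $|\langle u_i,z\rangle-t_i|\le\omega_i/2$ with orthonormal $u_i$ and bounded $t_i$. Round $(u_i,t_i)$ to a net whose mesh is a small constant times $\omega_i$, and double the width of the slab. The new slabs define a parallelepiped of volume $O(v)$ that contains $C$. For given sides there are $\prod_iO(\omega_i^{-n})=O(v^{-n})$ such parallelepipeds.

Divide the parallelepiped into $m^n$ congruent cells, where $m$ is a large constant. Let $C^-$ be the union of the cells contained in $C$, and $C^+$ the union of those meeting $C$. The boundary of a convex set meets $O(m^{n-1})$ cells, so $\operatorname{vol}(C^+\setminus C^-)=O(v/m)$. Each parallelepiped gives a bounded number of pairs. ■

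We apply this with $v$ of order $L/N$, so that there are $O(N^n)$ pairs. We also use the binomial tail bound
$$\Pr(S\text{ contains more than }aL\text{ sample points})\le(e\gamma/a)^{aL}\quad\text{if }\Pr(Z\in S)\le\gamma L/N.\tag{11}$$
For fixed $a>0$ and small $\gamma$, the right side is at most $N^{-n-1}$.

**PROPOSITION 8** *Let $0<(n-1)c<H$. There is $\varepsilon>0$ such that w.h.p. the following holds. If a union of at most $cN/L$ convex sets and any number of half-spaces avoids $A$, then it misses at least $\varepsilon N$ points of $B$.*

*Proof* Choose $\varepsilon\le1/8$ with $(n-1)c+\varepsilon+h(4\varepsilon)<H$. Let $\Omega$ be the set of $z$ such that $|z|\le M$, $\rho(z)\le M$, and $\rho_0\ge1/M$ on the open ball of radius $1/M$ about $z$. Since $\rho_0$ is continuous almost everywhere, $\Pr(Z\notin\Omega,\ \rho_0(Z)>0)<\varepsilon$ for large $M$. Intersect the given convex sets with the ball $|z|\le M$, and discard those that do not meet $\Omega$.

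Put $v=2M(n+1)L/N$ and apply Proposition 7 with $\gamma=1/2$. A convex subset of the ball with volume at least $v$ contains a set $C^-$ of volume at least $v/2$. If $\rho_0\ge1/M$ on $C^-$, then $C^-$ avoids $A$ with probability at most $N^{-n-1}$. Hence w.h.p. every convex subset of the ball that avoids $A$, and on which $\rho_0\ge1/M$, has volume less than $v$.

If $C$ is one of our sets and $z\in C\cap\Omega$, this applies to $z+(C-z)/(3M^2)$. Therefore $\operatorname{vol}C\le(3M^2)^nv$. Apply Proposition 7 again, with this volume and a small $\gamma$. By (11), w.h.p. every set $C^+\setminus C^-$ contains at most $\varepsilon L/c$ sample points of $\Omega$. Replacing each $C$ by $C^-$ thus affects at most $\varepsilon N$ points of $\Omega$.

The union of the half-spaces has a convex complement. As in Proposition 5, it can be replaced by a union of cubes of a fixed fine grid, affecting at most $\varepsilon N$ points of $\Omega$.

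For each choice of at most $cN/L$ sets $C^-$ and of a union of cubes, take the sample points of $\Omega$ that they cover. Add the sample points where $\rho_0=0$, which almost surely belong to $B$. This defines a list of rate $(n-1)c+o(1)$. If the original union missed fewer than $\varepsilon N$ points of $B$, then some member of the list would be within $4\varepsilon N$ of $B$. Proposition 2(ii) excludes this w.h.p. ■

Let $r_N$ be the least number of groups, and $l_N$ the least number of hyperplanes, in a max–min function that separates $A$ and $B$. The second main result is the following.

**PROPOSITION 9** *Let the distribution be $k$-index. Then in probability*
$$\frac{r_N\log N}{N}\to\frac H{n-1},$$
*and the same limit is obtained if every group has at most $k+1$ hyperplanes. Moreover, w.h.p.*
$$\frac{2H}{n-1}-o(1)\le\frac{l_N\log N}{N}\le\frac{(k+1)H}{n-1}+o(1).$$
*In particular, $l_N\log N/N\to2H/(n-1)$ for every $1$-index distribution.*

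*Proof* By Proposition 8, w.h.p. every separating function has at least $(H-o(1))N/((n-1)L)$ groups with two or more hyperplanes. This gives both lower bounds.

Let $(n-1)c>H$ and apply Proposition 4 with $\hat Y=Y$ and $w=(1,1)$. By Markov's inequality, w.h.p. some $c$-admissible family misclassifies at most $N/L^{5/2}$ points. By (1), w.h.p. the whole sample lies in the ball $|z|\le N^{2/\alpha}$. So there are at most $N/L^{3/2}$ pairs consisting of a prism and a point of $A$ inside it.

Given such a pair, cut the simplex that defines the prism by a hyperplane through the image of the point and $k-1$ vertices. This replaces the prism by two open prisms and reduces the number of pairs. At most $n-1$ points of $B$ become uncovered, since almost surely no hyperplane contains $n+1$ sample points.

After at most $N/L^{3/2}$ cuts, all prisms avoid $A$ and $o(N/L)$ points of $B$ are uncovered. Enclose each of these points in a thin open slab that avoids $A$. We obtain $(c+o(1))N/L$ groups of at most $k+1$ hyperplanes. Subtracting a small constant from the resulting max–min function makes the separation strict. ■

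The factor $k+1$ cannot be lowered.

**PROPOSITION 10** *For every $1\le k\le n$ and $\varepsilon\in(0,1)$ there is a $k$-index distribution with $H>0$ such that w.h.p.*
$$l_N\ge(1-\varepsilon)\frac{(k+1)H}{n-1}\,\frac N{\log N}.$$

*Proof* Let $Q_R=[-R,R]^k\times[-1,1]^{n-k}$, where $R$ is a large constant. Let $Z$ be uniform on $Q_R$, and let $\eta=1/2$ on $Q_1$ and $\eta=0$ elsewhere. With $N'=N/R^k$ we have $HN=N'\log2$. In this proof the implied constants do not depend on $R$.

As in the proof of Proposition 8, w.h.p. every convex subset of $Q_R$ that avoids $A$ has volume $O(L/N')$. Let $P$ be a polyhedron that avoids $A$ and is defined by at most $k$ inequalities. A system of $k$ non-strict homogeneous linear inequalities in $\mathbb R^k$ has a nonzero solution. So $P$ has a recession direction in $\mathbb R^k\times\{0\}$. Translating $P\cap Q_1$ in this direction gives at least $(R-1)/(3\sqrt k)$ disjoint copies inside $P\cap Q_R$. Hence $\operatorname{vol}(P\cap Q_1)=O(L/(RN'))$.

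Fix $a>0$. If $R$ is large, then by Proposition 7 and (11), w.h.p. every such $P$ contains at most $aL$ points of $B$. By Proposition 9, a separation with $l_N$ hyperplanes has $O(N'/L)$ groups. Its groups with at most $k$ hyperplanes therefore cover $O(aN')$ points of $B$.

The sample points in $Q_1$ form a dataset of size $(1+o(1))N'$. Their distribution does not depend on $R$ and has conditional entropy $\log2$. Apply Proposition 8 to this dataset, choosing first $a$ small and then $R$ large. It shows that at least $(1-\varepsilon)N'\log2/((n-1)L)$ groups have $k+1$ or more hyperplanes. ■

*Remark 3* The definition of max–min separability is not symmetric in $A$ and $B$, but the limit for $r_N$ is. To first order, the larger class needs no more polyhedra than the smaller one.

*Remark 4* Proposition 4 of ref. [3] gives a separation with $qd$ hyperplanes when $A$ and $B$ are divided into $q$ and $d$ parts, and parts from different classes have disjoint convex hulls. If $H>0$, then Proposition 8, applied to both classes, shows that $q$ and $d$ have order at least $N/\log N$. For overlapping classes that bound is therefore at least of order $l_N^2$.

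## 6. Conclusions

For random datasets, the optimal value of the max–min separation problem is an information-theoretic quantity. Each group of hyperplanes carries $(n-1)\log N$ nats on the labels. In the cases of Proposition 6 the error follows the distortion–rate curve, and in every dimension exact separation becomes possible when the total reaches $NH$. For $1$-index distributions, pairs of hyperplanes are asymptotically the best partition for exact separation. This is the partition used in the cross-validation experiments of ref. [3].

Two questions remain open. For $n\ge3$ and $j\ge3$ we have proved the upper bound on the error and found the threshold of exact separation, but we have not proved a matching lower bound along the whole curve. For $k\ge2$ we have found the sharp range of $l_N\log N/N$, but not its limit for a given distribution. The results are asymptotic in fixed dimension, and the proofs do not supply an efficient algorithm for reaching the minimum.
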